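# When can networks do without inhibitory/negative connections?

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a purely excitatory network compute everything that a network with inhibition computes? If so, how much larger must it be? We show that the answer depends on the geometry of the inputs. Suppose the inputs come in pools, each a non-negative vector of Euclidean length one. We prove that every ReLU network of size $s$ is then approximated uniformly within $\varepsilon$ by a ReLU network with *no* negative weights and size polynomial in $s$ and $\log(1/\varepsilon)$, provided the pools have $O(\log s)$ inputs each. The condition on the pools disappears if max pooling is allowed, or if the non-negative network uses sigmoid, tanh or softplus units. It also disappears for networks of fixed depth and polynomially bounded weights, at a cost polynomial in $1/\varepsilon$. We further show that ReLU networks need the normalization to be curved, and that a normalization error $\eta$ forces an approximation error of order $\sqrt\eta$.

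## 1 Introduction

Is inhibition needed to represent general functions? Wang et al. [1] answer yes. They observe that a deep neural network with non-negative weights ($\mathrm{DNN}^+$) preserves the coordinatewise order $\preceq$, and so cannot approximate XOR. This argument, like each of their three geometric obstructions, compares the responses to inputs $x\preceq y\preceq z$. It applies only if such inputs occur.

Some sensory codes never produce them. In the textbook model of the cricket's cercal system, four neurons encode wind direction by rectified cosines whose preferred directions are $90^\circ$ apart [2, §3.3]. Their squared rates have a constant sum, so no response pattern dominates another. Divisive normalization has a similar effect at high contrast [3]. What can an excitatory network compute downstream of such a code?

There are reasons to expect little. A ReLU $\mathrm{DNN}^+$ is convex as well as monotone. On a square it cannot approximate $\max(x_1,x_2)$ [4]. On an interval it needs $\Omega(\varepsilon^{-1/2})$ units to approximate even $x^2$, whatever its depth [5].

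In this paper we prove that these limitations disappear on normalized inputs. With pools of at most $m$ inputs, a ReLU $\mathrm{DNN}^+$ of size $\mathrm{poly}(2^m,s,\log(1/\varepsilon))$ simulates any ReLU network of size $s$ (Section 3). The main step is to run Boolean circuits exactly on signals made of exponentially many small quadratic bumps. We then identify which features of the input domain matter (Section 4), and remove the factor $2^m$ for max pooling and smooth activations (Section 5).

## 2 Related works

### 2.1 Monotone networks

Non-negative threshold and sigmoid networks approximate all continuous monotone functions [6, 7]. With Nachbin's extension theorem [8], this implies that they are universal on compact sets without comparable points. The size bounds of those constructions are exponential in the dimension, and the constructions do not apply to ReLU. Our overhead is polynomial, and ReLU is the main case.

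### 2.2 Input convex networks

Input convex networks [9] allow negative weights on the inputs only. Hundrieser, Kong and Schmidt-Hieber [5] show that with maxout units they approximate $x^2$, and certain other convex functions, at an exponential rate. We use their squaring idea in Section 5. Non-convex targets have been reached by subtracting two monotone maxout networks [10], or by combining an input convex network with a quadratic term [11]. Our networks contain no subtraction.

### 2.3 Circuits and superpositions

The closest precedent is Berkowitz's theorem that negations save only polynomially many gates on Boolean inputs of fixed Hamming weight [12; 13, Ch. 6]. Our result is a real-valued analogue. The new difficulty is that a convex network cannot saturate, and so has no direct way to turn analog inputs into bits.

We also borrow three standard devices: dual-rail logic, the simulation of Boolean circuits inside networks (see, e.g., [14]), and the shifted grids and repeated residual corrections from proofs of Kolmogorov's superposition theorem [15].

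## 3 $\mathrm{DNN}^+$s are efficient universal approximators on normalized inputs

We first build networks that receive $u\in[0,1]^d$ together with the extra input $-|u|^2$, where $|\cdot|$ is the Euclidean norm. On a normalized pool the extra input equals $-1$ and can be absorbed into the biases. We then combine the pools. Proofs not given in the text are in Appendix A.

### 3.1 $\mathrm{DNN}^+$ and normalized inputs

**Definition 3.1 (DNN, $\mathrm{DNN}^+$, size).** A DNN is a feedforward network in which each hidden unit applies an activation function to an affine combination of inputs and earlier units. The output is one more affine combination. A $\mathrm{DNN}^+$ has non-negative weights and arbitrary biases. A network has *size* $N$ if it has at most $N$ units, inputs included, and all its parameters have absolute value at most $2^N$.

Unless stated otherwise, the activation is $\mathrm{ReLU}(v)=v_+$. A network of size $N$ is $2^{O(N^2)}$-Lipschitz on its whole input space. On non-negative inputs, skip connections can be replaced by chains of ReLU units, so a layered architecture costs only polynomially more.

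**Definition 3.2 (normalized domain).** Partition $\{1,\dots,n\}$ into *pools*. The associated normalized domain is
$$K=\Big\{x\in[0,1]^n:\ \sum_{i\in I}x_i^2=1\ \text{ for every pool } I\Big\}.$$

A single pool gives the non-negative part of the unit sphere. Pools of two encode arbitrary variables $\xi\in[0,1]$ as $(\xi,\sqrt{1-\xi^2})$.

We work with families of functions indexed by a parameter $s\ge2$ that bounds the number of variables. The notation $\mathrm{poly}$ denotes a polynomial depending only on the family. Boolean circuits consist of NOT gates and two-input AND gates.

**Definition 3.3 (easy function).** A function $g:[0,1]^d\to\mathbb R$ is *easy* if:

1. its supremum norm and Lipschitz constant are at most $2^{\mathrm{poly}(s)}$;
2. for every $b\geq1$, a Boolean circuit of size $\mathrm{poly}(s+b)$ computes $g$ within $2^{-b}$ at all points whose coordinates are multiples of $2^{-b}$.

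Every DNN of size $s$ is easy: round its parameters and evaluate it in fixed-point arithmetic with $O(s^2+b)$ bits.

### 3.2 $\mathrm{DNN}^+$s run Boolean circuits on a paraboloid

Fix $d\ge1$, and let $R$ be the least power of two with $R\ge5\sqrt d$.

**Lemma 3.1 (coloring).** There are a prime $q=2^{O(d)}$ and a homomorphism $\chi:\mathbb Z^d\to\mathbb Z/q\mathbb Z$ such that $\chi(v)\ne0$ whenever $0<|v|\le2R$.

We call $\chi(p)$ the *color* of $p$. For $k\ge0$ and $p\in\mathbb Z^d$, put
$$G_k=\{0,1,\dots,4^k\}^d,\qquad Q_{k,p}(u)=R^2-|4^ku-p|^2 .$$
Thus $(Q_{k,p})_+$ is a bump centered at $4^{-k}p$. Each $z\in G_{k+1}$ can be written uniquely as $4\pi(z)+t(z)$, with *parent* $\pi(z)\in G_k$ and *digit* $t(z)\in\{0,1,2,3\}^d$.

**Definition 3.4 (comb).** The *comb* of a set $P\subseteq G_k$ consists of the $q$ functions
$$C_{P,a}(u)=\sum_{p\in P,\ \chi(p)=a}(Q_{k,p}(u))_+,\qquad a\in\mathbb Z/q\mathbb Z .$$

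By Lemma 3.1, at most one bump of each color and level is nonzero at any point. In particular, $0\le C_{P,a}\le R^2$.

A non-negative sum of bumps followed by a threshold acts as an AND gate, but it shrinks the bumps. After many gates they would cover almost none of the cube. The next lemma shows that the same gate can also create bumps at new centers, enough to make up for the shrinkage exactly.

**Lemma 3.2 (intersection with refinement).** Let $P,P'\subseteq G_k$ and $\Delta\subseteq\{0,1,2,3\}^d$. From the combs of $P$, $P'$ and $G_k$, a $\mathrm{DNN}^+$ of size $2^{O(d)}$ computes exactly the comb of
$$\{z\in G_{k+1}:\ \pi(z)\in P\cap P',\ t(z)\in\Delta\}.$$

*Proof.* For a digit $t$, let $\mu_t$ be the product distribution on $\{0,1\}^d$ with mean $t/3$. Put $\theta_t=15R^2-\sum_it_i(4-t_i)$. With $v=4^ku-p$, expanding the squares gives
$$4Q_{k,p}+12\sum_e\mu_t(e)Q_{k,p+e}=16R^2-16|v|^2+8\langle v,t\rangle-4\sum_i t_i=Q_{k+1,4p+t}+\theta_t.\tag{1}$$
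For each color $a$ and digit $t$, create the unit
$$E_{a,t}=\Big(2C_{P,a}+2C_{P',a}+12\sum_e\mu_t(e)\,C_{G_k,\,a+\chi(e)}-\theta_t\Big)_+ .$$
We claim that
$$E_{a,t}=\sum_{\substack{p\in P\cap P',\ \chi(p)=a\\ 4p+t\in G_{k+1}}}(Q_{k+1,4p+t})_+ .\tag{2}$$
All bumps on the right have color $4a+\chi(t)$, so at most one is nonzero. Note also that if $4p+t\in G_{k+1}$, then $p+e\in G_k$ whenever $\mu_t(e)>0$.

Suppose the term indexed by $p$ is positive at $u$. Then $|v-t/4|<R/4$, so $|v-e|<R/4+\sqrt d<R$ for every $e\in\{0,1\}^d$. Each comb entering $E_{a,t}$ with positive weight therefore equals the corresponding quadratic in (1), and (2) holds at $u$.

Conversely, suppose $E_{a,t}(u)>0$. The weights sum to $16$, so the weighted sum of the non-negative deficits $R^2-C$ of the entering combs is less than
$$16R^2-\theta_t\le R^2+4d\le1.16R^2.\tag{3}$$
Hence $C_{P,a}$ and $C_{P',a}$ both have deficit below $0.58R^2$. Only one bump of color $a$ can be active, so there is $p\in P\cap P'$ of color $a$ with $|v|<0.8R$. It follows that $|v-e|<R$ for every $e$. Thus $C_{G_k,a+\chi(e)}(u)$ equals $Q_{k,p+e}(u)$ if $p+e\in G_k$, and equals $0$ otherwise.

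If $4p+t\notin G_{k+1}$, then $p_i=4^k$ and $t_i\ge1$ for some $i$. The combs with $e_i=1$ then vanish and have total weight $4t_i\ge4$, contradicting (3). So $4p+t\in G_{k+1}$, and (1) gives $E_{a,t}(u)=Q_{k+1,4p+t}(u)$. This proves (2).

The required comb in color $c$ is the sum of the $E_{a,t}$ with $t\in\Delta$ and $4a+\chi(t)=c$. ∎

Since the lemma is exact, it can be iterated to any depth.

**Lemma 3.3 (circuits).** Suppose membership in $P\subseteq G_k$ is decided from the binary digits of a point by a circuit of size $S$ and depth at most $D$. Then a $\mathrm{DNN}^+$ with inputs $(u,-|u|^2)$ and size $2^{O(d)}(S+k+1)(k+D+1)$ computes the comb of $\{z\in G_{k+D}:\pi^D(z)\in P\}$.

### 3.3 $\mathrm{DNN}^+$s approximate every easy function on a paraboloid

To recover analog values, we approximate a target from below. At each stage a circuit determines where the remaining error is large, and the network adds finer bumps there.

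**Proposition 3.4.** Let $g:[0,1]^d\to\mathbb R$ be easy, with $2^d\le s$. For every $b\geq 1$ there is a $\mathrm{DNN}^+$ $H$ of size $\mathrm{poly}(s+b)$ such that
$$|H(u,-|u|^2)-g(u)|\le2^{-b}\qquad\text{for all }u\in[0,1]^d .$$

Applying this to all $n$ inputs at once would cost $2^{O(n)}$ units. We instead apply it within single pools and to pairs of scalar quantities.

**Definition 3.5.** A function on $K$ is *reachable* if, for every $b$, a $\mathrm{DNN}^+$ of size $\mathrm{poly}(s+b)$ approximates it within $2^{-b}$ on $K$. A function $y:K\to[0,1]$ is *available* if both $y$ and $-y^2$ are reachable.

**Lemma 3.5 (closure).**

1. If $y,y'$ are available and $g$ is easy on $[0,1]^2$, then $g(y,y')$ is reachable.
2. Let $y=\sum_ig_i(y_i)$ have $\mathrm{poly}(s)$ terms, with each $g_i$ easy and each $y_i$ available. If $y$ takes values in $[0,1]$, then $y$ is available.

*Proof.* For (1), take $H$ from Proposition 3.4 with $d=2$ and error $2^{-b-1}$, and let $N$ be its size. Feed it approximations of $y$, $y'$ and $-y^2-y'^2$ with error $2^{-b-O(N^2)}$. The Lipschitz bound on $H$ keeps the total error below $2^{-b}$, and composition keeps the weights non-negative.

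For (2), apply (1) to each term of $y$ and of
$$-y^2=\sum_{i,j}\big(-g_i(y_i)g_j(y_j)\big).$$
Each minus sign belongs to an easy function of two variables, so the terms are added with weight $+1$. ∎

### 3.4 $\mathrm{DNN}^+$s simulate all DNNs

**Theorem 3.6 (simulation without inhibition).** Let $K\subseteq[0,1]^n$ be a normalized domain with pools of size at most $m$, and let $f$ be easy on $[0,1]^n$. For every $b\geq1$ there is a ReLU $\mathrm{DNN}^+$ $F^+$ of size $\mathrm{poly}(2^m+s+b)$ with
$$\sup_{x\in K}|F^+(x)-f(x)|\le2^{-b}.$$
In particular, there is an absolute constant $C$ such that size $(2^m+s+b)^C$ suffices whenever $f$ is a ReLU DNN of size $s$, of any depth and with weights of any sign.

*Proof.* Enlarge $s$ so that $s\ge2^m+b$.

*Step 1: the coordinates are available.* Apply Proposition 3.4 to the pool containing $i$, with $g(u)=-u_i^2$. The extra input is the constant $-1$ on $K$, so $-x_i^2$ is reachable. So is $x_i$.

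*Step 2: shifted quantizers.* Let $M$ be a power of two with $n<M\le2n$. Choose $k=\mathrm{poly}(s)$ so that $\delta=2^{-k}$ satisfies $2\delta\sqrt n\,\mathrm{Lip}(f)\le2^{-b-1}$. Put $\beta=2^{k+2}$, and let $\mathrm{clip}$ denote projection onto $[0,1]$.

For $r\in\{0,\dots,M-1\}$ and $\xi\in[0,1]$, write $M\xi/\delta-r=M\ell+\tau$ with $\ell\in\mathbb Z$ and $0\le\tau<M$. Define
$$\sigma_r(\xi)=\ell+1+\mathrm{clip}(2\tau-\tfrac12),\qquad a_r(\xi)=\mathrm{clip}\big(\min(4\tau,\,4-4\tau)\big).$$
Here $\sigma_r$ is a continuous staircase and $a_r$ flags its ramps. Both are easy, and the definitions give three properties:

- $0\le\sigma_r(\xi)\le\beta-1$ and $|\delta\sigma_r(\xi)-\xi|\le2\delta$;
- if $a_r(\xi)<1$, then $\sigma_r(\xi)$ is an integer;
- for each $\xi$, at most one $r$ has $a_r(\xi)>0$.

*Step 3: a partition of unity.* Define the $[0,1]$-valued functions
$$Z_r=\sum_{i=1}^n\beta^{-i}\sigma_r(x_i),\qquad A_r=\frac1M\sum_{i=1}^na_r(x_i),$$
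$$U_r=\frac1M\sum_{r'<r}(1-MA_{r'})_+,\qquad w_r=\mathrm{clip}(MU_{r+1})-\mathrm{clip}(MU_r),$$
where $U_r$ is also defined for $r=M$. Three successive applications of Lemma 3.5(2) show that all of them are available.

Since $M>n$, at each $x$ some $A_r$ vanishes, so $MU_M\ge1$. Hence the non-negative numbers $w_r$ sum to $1$. If $w_r>0$, then $MA_r<1$. In that case every $\sigma_r(x_i)$ is an integer, and these integers are the base-$\beta$ digits of $Z_r$.

*Step 4: evaluating $f$.* For digits $c_i\in\{0,\dots,\beta-1\}$, set
$$\Psi\Big(\sum_{i=1}^n\beta^{-i}c_i\Big)=f\big(\mathrm{clip}(\delta c_1),\dots,\mathrm{clip}(\delta c_n)\big).$$
Set $\Psi(1)=0$ and interpolate linearly. Then $\mathrm{Lip}(\Psi)\le2\beta^n\|f\|_\infty$, and evaluating $\Psi$ takes at most two evaluations of $f$. So $\Psi$ is easy. By Steps 2 and 3,
$$\Big|f(x)-\sum_rw_r\Psi(Z_r)\Big|\le2\delta\sqrt n\,\mathrm{Lip}(f)\le2^{-b-1}.$$
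Each term $w_r\Psi(Z_r)$ is reachable by Lemma 3.5(1). Approximate each within $2^{-b-1}/M$ and add. The construction nests only a constant number of polynomial bounds, so its size is $\mathrm{poly}(s)$. ∎

For networks of fixed depth, the pools can be arbitrarily large if we accept a polynomial dependence on $1/\varepsilon$.

**Theorem 3.7 (fixed depth, arbitrary pools).** For every $L$ there is a constant $C_L$ with the following property. Let $F$ be a ReLU DNN of depth at most $L$, with at most $s$ units (inputs included) and parameters of absolute value at most $s$. On any normalized domain, and for any $\varepsilon\in(0,1)$, a ReLU $\mathrm{DNN}^+$ with at most $(s/\varepsilon)^{C_L}$ units approximates $F$ within $\varepsilon$.

### 3.5 Implication in neuroscience

Consider two ways to report a stimulus variable $\xi$ with a pair of opposing neurons. With the linear code $(\xi,1-\xi)$, a downstream excitatory ReLU circuit computes only convex functions of the stimulus. It cannot approximate the continuous XOR $\xi_1+\xi_2-2\xi_1\xi_2$ of [1]. With the circular code $(\xi,\sqrt{1-\xi^2})$, a circuit of the same kind matches any ReLU circuit with inhibition, up to polynomial overhead. The shape of the tuning curves alone can therefore decide whether later stages need inhibition.

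## 4 Geometric intuitions of $\mathrm{DNN}^+$ on curved domains

On a sphere, one excitatory unit is active on a small cap, and a sum of two units can be active on two disjoint caps. Closed and disconnected decision regions are thus easy to form. Three statements describe the role of the domain more precisely.

1. Corollary 4.1 reduces universality to a single test function, in the spirit of Korovkin's theorem.
2. Corollary 4.2 shows that the absence of comparable inputs is not enough. In particular, normalizing by the sum fails.
3. Proposition 4.3 measures the loss caused by imperfect normalization.

**Corollary 4.1 (one test function).** Let $X\subseteq[0,1]^n$ be compact. ReLU $\mathrm{DNN}^+$s are dense in $C(X)$ if and only if they approximate $-|x|^2$ arbitrarily well on $X$.

**Corollary 4.2 (curvature).** Let $n\ge2$ and $0<\alpha\le\infty$. ReLU $\mathrm{DNN}^+$s are universal approximators on $\{x\succeq0:\|x\|_\alpha=1\}$ if and only if $1<\alpha<\infty$.

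**Proposition 4.3 (thickness).** Let $n\ge2$, $0<\eta\le1/4$ and $K_\eta=\{x\succeq0:1-\eta\le|x|\le1\}$. Every $\mathrm{DNN}^+$ with non-decreasing activations, with or without max pooling, has uniform error at least $\sqrt\eta/2$ on $K_\eta$ for the target $-x_2$. Conversely, with max pooling, every 1-Lipschitz function on $K_\eta$ can be approximated within $3\sqrt\eta$.

## 5 Extension to max pooling and smooth activations

The pool size entered the proof of Theorem 3.6 only in Step 1. For $i$ in a pool $I$, we have
$$-x_i^2=\sum_{j\in I\setminus\{i\}}x_j^2-1\quad\text{on }K.\tag{4}$$
So Step 1 is inexpensive for any architecture that can square efficiently with non-negative weights.

### 5.1 Max pooling

A max-pooling unit outputs the maximum of several affine combinations with non-negative weights. Such units are covered by the impossibility results of [1]. The next lemma is a version of the squaring construction of [5]; we include it to check the signs of the weights.

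**Lemma 5.1.** A $\mathrm{DNN}^+$ with max pooling and size $O(b)$ approximates $\xi^2$ within $2^{-b}$ on $[0,1]$.

*Proof.* Let $Y_h=\xi^2-\mathrm{dist}(\xi,h\mathbb Z)^2$ and $Y'_h=\xi^2-\mathrm{dist}(\xi,h\mathbb Z+h/2)^2$. On $[0,1]$ we have $Y_2=0$ and $Y'_2=2\xi-1$. Moreover,
$$Y_{h/2}=\max(Y_h,Y'_h),\qquad Y'_{h/2}=\tfrac12(Y_h+Y'_h)+h^2/16 .$$
The first identity is immediate. By symmetry, the second need only be checked on $[0,h/2]$, where it reads $\frac12(\xi^2+(h/2-\xi)^2)=(\xi-h/4)^2+h^2/16$. Finally, $|Y_h-\xi^2|\le h^2/4$. ∎

### 5.2 Smooth activations

**Lemma 5.2.** Let $\phi$ be the sigmoid, tanh or softplus function, and let $r\in\{1,2\}$. A $\mathrm{DNN}^+$ with activation $\phi$ and size $\mathrm{poly}(b)$ approximates $\xi_+^r$ within $2^{-b}$ on $[-1,1]$.

### 5.3 Pools of any size

**Theorem 5.3.** Let $K$ be any normalized domain, and let $f$ be easy. Then $f$ is approximated within $2^{-b}$ on $K$ by a $\mathrm{DNN}^+$ of size $\mathrm{poly}(s+b)$ in each of four architectures: ReLU with max pooling, sigmoid, tanh, and softplus.

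*Proof.* First allow ReLU units alongside the new units. By (4) and Lemma 5.1 or 5.2, every coordinate is available, with no condition on $m$. Lemma 3.5 and Steps 2–4 of Theorem 3.6 are unchanged. They give a network of size $N=\mathrm{poly}(s+b)$ with error $2^{-b-1}$. This settles the case of max pooling.

In the other cases, all pre-activations on $K$ are bounded in absolute value by some $\Lambda=2^{O(N^2)}$, with $\Lambda\geq1$. Replace each $\mathrm{ReLU}(v)$ by $2\Lambda\,h(v/(2\Lambda))$, where $h$ approximates $\xi_+$ within $2^{-b-O(N^2)}$ by Lemma 5.2. By induction over the units, each pre-activation and the output change by at most $2^{-b-1}$. In particular, every argument of $h$ stays in $[-1,1]$. ∎

## 6 Conclusion and Discussion

On normalized inputs, removing every negative weight costs only a polynomial increase in size. For plain ReLU networks we proved this for pools of logarithmic size (Theorem 3.6), and for arbitrary pools at fixed depth, polynomial weights and inverse-polynomial accuracy (Theorem 3.7). With max pooling or a sigmoid, tanh or softplus activation, it holds without these restrictions (Theorem 5.3). The representational need for inhibition found in [1] therefore depends on the input code.

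Normalization is not order-preserving, so it must come from the geometry of the sensors or from a separate mechanism. Our results say that it need only happen once, at the input. It must also be precise: accuracy $\varepsilon$ on all 1-Lipschitz targets requires a normalization error of $O(\varepsilon^2)$ (Proposition 4.3). This suggests that tolerance to imperfect codes is a benefit of inhibition that survives normalization. Our constructions have large constants and use finely tuned weights, and we make no claim that they can be learned.

We do not know whether the term $2^m$ in Theorem 3.6 is necessary. By (4) and Steps 2–4, the question reduces to one function: can a plain ReLU $\mathrm{DNN}^+$ of size $\mathrm{poly}(n+b)$ approximate $x_1^2$ within $2^{-b}$ on the non-negative part of the unit sphere in $\mathbb R^n$?

## A Appendix - Proofs

### Proof of Lemma 3.1

We use the Gilbert–Varshamov argument. The number $V$ of integer vectors with $|v|\le2R$ satisfies
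$$2R<V\le e^{4R^2}\Big(\sum_{j\in\mathbb Z}e^{-j^2}\Big)^d=2^{O(d)}.$$
Choose a prime $q\in(V,2V]$. Each nonzero such $v$ is nonzero modulo $q$, so a uniformly random linear form vanishes on it with probability $1/q$. Since $V<q$, some linear form vanishes on none of them. ∎

### Proof of Lemma 3.3

For $p\in G_0=\{0,1\}^d$,
$$Q_{0,p}(u)=R^2-|p|^2+2\langle p,u\rangle+(-|u|^2)$$
has non-negative weights on the inputs. Hence we can compute the comb of any subset of $G_0$. Lemma 3.2 then gives the combs of $G_1,G_2,\dots$ in turn. With $P'=G_j$ and all digits allowed, it also *lifts* the comb of any $P\subseteq G_j$ to the comb of $\pi^{-1}(P)$. Lifting commutes with Boolean operations on sets.

Each binary digit of $p\in G_k$ is either a coordinate of $\pi^k(p)\in G_0$ or a bit of $t(\pi^j(p))$ for some $j<k$. So the set on which it takes a given value is a repeated lift of a subset of $G_0$, or of a set $\{z\in G_{k-j}:t(z)\in\Delta\}$. Lemma 3.2 supplies these combs.

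For each wire of the circuit, keep the combs of both its true set and its false set. A NOT gate swaps them. An AND gate whose inputs have true sets $P,P'$ has true set $P\cap P'$, and its false set is the disjoint union of $P^c$ and $P\cap P'^c$. Combs add over disjoint unions, so Lemma 3.2 gives both combs one level higher.

Process the circuit layer by layer, lifting all other wires each time, until level $k+D$. There are $O(S+d(k+1))$ wires, each costing $2^{O(d)}$ units per level. All parameters are $O(R^2)$ in absolute value. ∎

### Proof of Proposition 3.4

After an increasing affine rescaling, which raises $b$ by $\mathrm{poly}(s)$, we may assume $0\le g\le1$. Put $\varepsilon=2^{-b}$. Truncating the input and applying the circuit for $g$ gives a dyadic-valued function $\tilde g$ with $|\tilde g-g|\le\varepsilon/16$ on the cube. It is computed from the leading binary digits of $u$ by a circuit of size $S_0=\mathrm{poly}(s+b)$.

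Let $\Gamma$ be the least power of two with $\Gamma\ge q$, so that $\Gamma=\mathrm{poly}(s)$. Put $\omega_j=(1-\frac1{8\Gamma})^j$, and let $J\le8\Gamma b$ be the least index with $\omega_J\le\varepsilon$. Let $T$ be an integer, fixed below, satisfying
$$2R\,(\mathrm{Lip}(g)+J)\,4^{-T}\le\varepsilon/16.\tag{5}$$
Set $k_j=2jT$ and $l_j=k_j+T$. Starting from $H_0=0$, define for $1\le j\le J$
$$P_j=\{p\in G_{k_j}:\ (\tilde g-H_{j-1})(4^{-k_j}p)\ge\omega_{j-1}/2\},$$
$$H_j=H_{j-1}+\frac{\omega_{j-1}}{4\Gamma R^2}\sum_{z\in G_{l_j},\ \pi^T(z)\in P_j}(Q_{l_j,z})_+ .$$

*Accuracy.* We show by induction that $0\le g-H_j\le\omega_j$ on the cube. The case $j=0$ is clear.

At most $\Gamma$ bumps of level $l_j$ are nonzero at a point. Each has height at most $R^2$ and Lipschitz constant at most $2R\,4^{l_j}$. Hence $H_j-H_{j-1}$ takes values in $[0,\omega_{j-1}/4]$ and is $4^{l_j}$-Lipschitz. The same holds at earlier stages, so the residual $\rho=g-H_{j-1}$ has Lipschitz constant at most $\mathrm{Lip}(g)+J4^{k_j-T}$.

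Suppose $u$ is in the cube, $z\in G_{l_j}$ and $Q_{l_j,z}(u)>0$. For $p=\pi^T(z)$,
$$|u-4^{-k_j}p|\le R4^{-l_j}+\sqrt d\,4^{-k_j}\le2R\,4^{-k_j}.$$
By (5), the quantity tested at $p$ in the definition of $P_j$ differs from $\rho(u)$ by at most $\varepsilon/8<\omega_{j-1}/8$. This has two consequences.

- Wherever $H_j-H_{j-1}$ is nonzero, $\rho\ge3\omega_{j-1}/8$. Thus $g-H_j\ge0$.
- Suppose $\rho(u)\ge3\omega_{j-1}/4$, and let $z\in G_{l_j}$ be nearest to $4^{l_j}u$. Then $Q_{l_j,z}(u)\ge R^2-d/4\ge R^2/2$ and $\pi^T(z)\in P_j$. The residual at $u$ therefore drops by at least $\omega_{j-1}/(8\Gamma)$, to at most $\omega_j$.

At all other points, $\rho<3\omega_{j-1}/4\le\omega_j$ already. This completes the induction, and $|g-H_J|\le\varepsilon$.

*Size.* By Lemma 3.3, it suffices to find $T=\mathrm{poly}(s+b)$ such that each $P_j$ has a circuit of size $\mathrm{poly}(s+b)$ and depth at most $T$.

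Given $p\in G_{k_j}$, put $u_0=4^{-k_j}p$. For $1\le i\le j$, let
$$N_i=\{p'\in G_{k_i}:\ \|p'-4^{k_i}u_0\|_\infty\le2\}.$$
Each $N_i$ has at most $5^d$ points, and $p\in N_j$. The circuit first lists all these points and evaluates $\tilde g$ at the corresponding points of the cube, in parallel. In round $i=1,\dots,j$ it then decides which points of $N_i$ lie in $P_i$.

For $p'\in N_i$, this requires $H_{i-1}(u')$, where $u'=4^{-k_i}p'$. A bump from stage $h<i$ contributes only if $|4^{l_h}u'-z|<R$. Such $z$ are among the $2^{O(d)}$ points $\lfloor4^{l_h}u'\rfloor+v$ with $v\in\mathbb Z^d$ and $|v|\le2R$. They satisfy
$$\|\pi^T(z)-4^{k_h}u_0\|_\infty\le1+R4^{-T}+2\cdot4^{-2T}\le2,$$
where the last step uses (5). So $\pi^T(z)\in N_h$, and its membership in $P_h$ was decided in an earlier round.

Since $R$ and $\Gamma$ are powers of two, all numbers involved are dyadic, with $T\cdot\mathrm{poly}(s+b)$ bits, and can be computed exactly. A round consists of $\mathrm{poly}(s+b)$ additions, subtractions, multiplications, comparisons and selections, arranged in $O(\log(s+b))$ parallel steps. On $B$-bit integers, these operations have circuits of size $\mathrm{poly}(B)$ and depth $O(\log B)$ [13, Ch. 3]. The whole circuit therefore has size $\mathrm{poly}(s+b+T)$ and depth at most
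$$S_0+O\big(J\log^2(s+b+T)\big).$$
Neither $S_0$ nor $J$ depends on $T$. Taking $T$ to be a sufficiently large fixed power of $s+b$ makes this depth at most $T$ and also ensures (5). ∎

### Proof of Theorem 3.7

Call a function on $K$ *cheap* if, for every $\varepsilon\in(0,1)$, it is approximated within $\varepsilon$ by a $\mathrm{DNN}^+$ with $\mathrm{poly}(s/\varepsilon)$ units. Polynomials may depend on $L$. We use the following fact here and in Corollary 4.2.

$(*)$ A piecewise linear interpolant of a convex non-decreasing function on a compact interval is a constant plus a non-negative combination of units $(v-c)_+$.

By $(*)$, each $x_j^2$ is cheap. By (4), so is each $-x_i^2$. Put $y_i=(1+x_i)/3$. Then $-y_i^2=(v-2\sqrt{-v}-1)/9$ at $v=-x_i^2$. This function of $v\in[-1,0]$ is convex and increasing. Its interpolant with mesh of order $\varepsilon^2$ has error $O(\varepsilon)$ and slopes $O(1/\varepsilon)$. Hence $-y_i^2$ is cheap.

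Next, suppose $y,y'$ take values in $[\frac13,\frac23]$ and that $y,y',-y^2,-y'^2$ are cheap. Let $g$ have supremum norm and Lipschitz constant at most $\Lambda=\mathrm{poly}(s)$ on $[0,1]^2$, with $\Lambda\geq1$. We claim that $g(y,y')$ is cheap.

Adding a constant, assume $g\ge0$. Let $r=\varepsilon/(4\Lambda)$ and $\kappa(v)=\frac2{\pi r^4}(r^2-|v|^2)_+$, which has integral $1$ over $\mathbb R^2$. For $u\in[\frac13,\frac23]^2$ and $1/h\in\mathbb N$,
$$\sum_{z\in h\mathbb Z^2\cap[0,1)^2}h^2g(z)\kappa(u-z)=g(u)+O(\Lambda r+\Lambda r^{-3}h),$$
because the left side is a Riemann sum of an $O(\Lambda r^{-3})$-Lipschitz integrand. Since $z\succeq0$, the sum is a $\mathrm{DNN}^+$ in $(u,-|u|^2)$. For $h$ of order $r^4$, its error is $O(\varepsilon)$, and its number of units and Lipschitz constant are $\mathrm{poly}(s/\varepsilon)$. Composing it with approximations of $y$, $y'$ and $-y^2-y'^2$ proves the claim.

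The pre-activations and the output of $F$ are bounded by $\mathrm{poly}(s)$. Rescale each into $[\frac13,\frac23]$ by an increasing affine map of slope $1/\mathrm{poly}(s)$. Each rescaled quantity is a sum of at most $s$ univariate functions of earlier ones, with supremum norms and Lipschitz constants $\mathrm{poly}(s)$. By the claim and the expansion in Lemma 3.5(2), it and its negative square are cheap whenever the earlier quantities and their negative squares are. Induction over at most $L+1$ levels finishes the proof. ∎

### Proof of Corollary 4.1

Necessity is clear. For sufficiency, any fixed polynomial $g$ is easy. Proposition 3.4 with $d=n$ gives a $\mathrm{DNN}^+$ $H$ with $H(x,-|x|^2)$ arbitrarily close to $g$. Since $H$ is Lipschitz, its last input can be replaced by a sufficiently accurate $\mathrm{DNN}^+$ approximation on $X$. Polynomials are dense in $C(X)$. ∎

### Proof of Corollary 4.2

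Let $1<\alpha<\infty$. By $(*)$, the function $-x_i^\alpha=\sum_{j\ne i}x_j^\alpha-1$ is approximable.

If $\alpha\ge2$, apply $(*)$ to the convex increasing map $v\mapsto-(-v)^{2/\alpha}$ on $[-1,0]$ to obtain $-x_i^2$. If $\alpha<2$, put $\lambda=2/(\alpha(\alpha-1))$ and write
$$-x_i^2=\lambda(-x_i^\alpha)+(\lambda x_i^\alpha-x_i^2).$$
The last term has derivative $0$ at $0$ and second derivative $2x_i^{\alpha-2}-2\ge0$ on $(0,1]$, so $(*)$ applies to it. In both cases, summing over $i$ and using Corollary 4.1 gives universality.

If $\alpha\le1$, the domain contains $x=2^{-1/\alpha}(e_1+e_2)\preceq(e_1+e_2)/2$. Monotonicity and convexity force $F^+(x)\le(F^+(e_1)+F^+(e_2))/2$. If $\alpha=\infty$, monotonicity forces $F^+(e_1)\le F^+(e_1+e_2)$. Either inequality rules out universality. ∎

### Proof of Proposition 4.3

The points $x=(1-\eta)e_1$ and $x'=x+\sqrt{2\eta-\eta^2}\,e_2$ lie in $K_\eta$, and $x\preceq x'$. Hence $F^+(x)\le F^+(x')$. The target decreases by at least $\sqrt\eta$ from $x$ to $x'$, which gives the lower bound.

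For the upper bound, let $f$ be 1-Lipschitz and let $\mathcal P$ be a finite $\eta$-net of the non-negative part of the unit sphere. Put $\lambda=\eta^{-1/2}$ and
$$F^+(x)=\max_{p\in\mathcal P}\big(f(p)+\lambda(\langle p,x\rangle-1)\big).$$
We have $\langle p,x\rangle-1=-\frac12|x-p|^2-\frac12(1-|x|^2)$, and $0\le\frac12(1-|x|^2)\le\eta$ on $K_\eta$. Thus
$$F^+(x)-f(x)\le\max_{t\ge0}(t-\lambda t^2/2)=\sqrt\eta/2.$$
Taking $p$ within $2\eta$ of $x$ gives $f(x)-F^+(x)\le2\eta+\lambda(2\eta^2+\eta)\le3\sqrt\eta$. ∎

### Proof of Lemma 5.2

The case of tanh follows from $\mathrm{sigmoid}(v)=(1+\tanh(v/2))/2$. For softplus, $\phi(v)=\log(1+e^v)$, and $r=1$, use $2^{-b}\phi(2^b\xi)$. It remains to treat the sigmoid with $r\in\{1,2\}$ and softplus with $r=2$.

We use the following bound [16, Theorem 5.1]. Let $W$ be analytic in the strip $|\mathrm{Im}\,y|<a$ and tend uniformly to $0$ there as $|y|\to\infty$. If the integral of $|W|$ along every horizontal line in the strip is at most $A$, then for all $h>0$,
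$$\Big|h\sum_{k\in\mathbb Z}W(kh)-\int_{\mathbb R}W\Big|\le\frac{2A}{e^{2\pi a/h}-1}.\tag{6}$$

Let $B\ge2$ be an integer. Put $\psi(v)=\phi(v-B)(1-e^{-v})^3$ for $v>0$, and $\psi(v)=0$ for $v\le0$. Since $0\le\phi(v)\le e^v$,
$$|\psi(v)-\phi(v-B)|\le3e^{-B}\qquad(v\in\mathbb R).\tag{7}$$

Let $W(y)=e^{-ry}\psi(e^y)$ and $a=1/(2B)$. If $|\mathrm{Im}\,y|<a$, then $e^y-B$ lies in
$$\Omega=\{|\mathrm{Im}\,v|<\pi/2\}\cup\{\mathrm{Re}\,v>1\}.$$
Indeed, it lies in the first set when $|e^y|\le2B$, and in the second otherwise. On $\Omega$ the sigmoid is analytic and bounded by $2$, so its primitive, softplus, is analytic and bounded by $1+4|v|$. Also, $|1-e^{-v}|\le\min(2,|v|)$ for $\mathrm{Re}\,v\ge0$. Therefore $W$ extends analytically to the strip, with $|W(y)|=O(Be^{-|\mathrm{Re}\,y|})$, and (6) applies with $A=O(B)$. Moreover,
$$I:=\int_{\mathbb R}W\ge\int_B^{2B}\psi(v)v^{-r-1}\,dv\ge cB^{-2}$$
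for an absolute constant $c>0$.

For $0<\xi\le1$, apply (6) to $W(\,\cdot+\log\xi)$ with $h=B^{-2}$ and multiply by $\xi^r$. This gives
$$h\sum_{k\in\mathbb Z}e^{-rkh}\psi(e^{kh}\xi)=I\xi_+^r+O(Be^{-\pi B}),$$
which also holds trivially for $\xi\le0$.

The terms with $k<0$ contribute $O(e^{-B})$, because $\psi(v)\le e^{1-B}v^3$ on $[0,1]$. The terms with $k>B^3$ contribute $O(e^{-B})$, because $e^{-rkh}\psi(e^{kh}\xi)\le2e^{-kh}$ there. By (7), replacing $\psi$ with $\phi(\,\cdot-B)$ in the remaining terms costs another $O(e^{-B})$. Hence, uniformly on $[-1,1]$,
$$\frac hI\sum_{k=0}^{B^3}e^{-rkh}\,\phi(e^{kh}\xi-B)=\xi_+^r+O(B^3e^{-B}).$$
All weights are positive and at most $2^{O(B)}$. Taking $B=O(b)$ proves the lemma. ∎
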